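# A CONVERSE TO THE METHOD OF MOMENT SPACES FOR SMOOTH FUNCTIONALS, AND THE MAXIMUM VARIANCE OF MULTIVARIATE M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We ask how many extreme points must be mixed in order to maximize a statistical functional $T$ over an arbitrary convex class of distributions. The exact number is found when $T$ has two continuous von Mises derivatives with bounded kernels and its influence function never vanishes identically. For such $T$, the numbers needed for the maximum and the minimum are both finite if and only if, locally on a dense open set, $T$ is a coordinate of an M-functional with a bounded number of equations. For the asymptotic variance of a coordinate of a $p$-dimensional M-estimator of location under symmetric errors, $p+1$ extreme points suffice. In the gross errors model, $p$ pairs of point masses can miss this maximum by an arbitrarily large factor, although three pairs suffice for orthogonally equivariant estimators.

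*AMS subject classifications.* Primary 62G35; secondary 62G05, 52A01.

*Key words and phrases.* Moment spaces, M-functional, von Mises derivative, least favorable distribution, asymptotic covariance.

**1. Introduction.** Collins and Portnoy [2] showed that a function of $n$ linear functionals can be maximized over a compact convex set by mixing at most $n+1$ extreme points, and usually at most $n$. They deduced that two pairs of point masses maximize the asymptotic variance of a scalar M-estimator, and showed that one pair may fail. The general bounds that we know, for moment sets [10, 14], Chebyshev systems [11] and multivariate moments [5], likewise proceed by counting given linear functionals. This leaves two questions. How many extreme points does a given functional really need? And for which functionals is there any bound at all?

Section 2 answers both for smooth functionals with nonvanishing influence function. Theorem 1 gives the exact number $m_+$ needed for maximizing over all convex classes, in terms of the second von Mises derivative. It also shows that, locally on a dense open set, the functional is a minimum of quasi-convex functionals over at most $m_+-1$ parameters. Theorem 2 is the main result. If $m_+$ and the corresponding number $m_-$ for minimizing are finite, then in the same local sense the functional is determined by at most $m_++m_--1$ estimating equations, and conversely. Thus an extremal property which does not mention estimating equations characterizes M-functionals. For exact finite sample risks with bounded loss, the hypothesis of [2] turns out to be necessary for such a two-sided reduction.

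The first case of each question is known. The criterion for $m_+=1$ is the second order test for quasi-convexity [3]. That $m_+=m_-=1$ leads to a single estimating equation is, without smoothness, due to Dekel [4]; see also [13]. Frongillo and Kash [6] study the number of equations or parameters that a functional requires, with sharp results for Bayes risks. Our proofs use three further ideas from elsewhere. The signature of a Hessian controls the number of active constraints at an optimum [7]. It also controls maximum principles on affine subspaces [1, 9], of which Lemma 2 is a level set version. Finally, a hypersurface whose normal map has constant deficient rank is ruled [8].

Section 3 treats the covariance matrix of a multivariate M-estimator of location. Section 4 shows what the counts mean for contamination by point masses.

**2. The general theorems.**

*Notation.* Write $\operatorname{co}_m E$ for the set of convex combinations of at most $m$ points of $E$. For a real function $T$ on a convex set $U$, let $m_+(T)$ be the least $m$, possibly infinite, such that

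$$\sup_{\operatorname{co}E}T=\sup_{\operatorname{co}_mE}T\qquad\text{for every }E\subset U. \tag{2.1}$$

Put $m_-(T)=m_+(-T)$. Thus $m_+=1$ means that $T$ is quasi-convex. Suppose $S\subset U$ is convex and compact in a locally convex topology for which $T$ is continuous. By the Krein–Milman theorem, the maximum over $S$ is then the supremum over mixtures of $m_+$ extreme points. Since polytopes are such sets, no smaller number serves for all $S$.

The first two lemmas hold on any convex set.

**Lemma 1.** *Suppose that*

$$T(F)=\min_{\eta}C_\eta(F), \tag{2.2}$$

*where $\eta$ ranges over a subset of $R^{m-1}$, each $C_\eta:U\to(-\infty,\infty]$ is quasi-convex, and the minimum is attained at a point $\eta(F)$ which is continuous on polytopes. Then $m_+(T)\le m$.*

**Proof.** Let $F$ be interior to a simplex of dimension $k\ge m$. For $v\in S^{k-1}$, let $F_v$ be the point where the ray from $F$ in direction $v$ meets the boundary. By the Borsuk–Ulam theorem, $\eta(F_v)$ and $\eta(F_{-v})$ have a common value $\eta$ for some $v$. Then

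$$T(F)\le C_\eta(F)\le\max C_\eta(F_{\pm v})=\max T(F_{\pm v}).$$

Repeat until at most $m$ vertices remain. □

**Lemma 2.** *Let $f$ have continuous first and second derivatives on every polytope in $U$. Suppose that at each point the first derivative is nonzero on the span of $U-U$, and that its kernel contains no $m$-dimensional subspace on which the second derivative is negative definite. Then $m_+(f)\le m$.*

**Proof.** Otherwise (2.1) fails for a finite set $E$. Choose a maximizer on $\operatorname{co}E$ which uses as few points of $E$ as possible. These points span a simplex $\Delta$ of dimension $k\ge m$ with $\max_\Delta f>\max_{\partial\Delta}f$.

By compactness there is a polytope $P\supset\Delta$ in $U$ such that the derivative of $f|_P$ vanishes nowhere on $\Delta$. Moving $\Delta$ slightly towards an interior point of $P$, we may assume that it lies in the interior of $P$. Take Euclidean coordinates $(x,y)$ on $P$, with $x\in R^k$ and $\Delta\subset\{y=0\}$. Let $c_0=\max_\Delta f=f(x_0,0)$. At $(x_0,0)$ the gradient in $x$ vanishes, so the gradient in $y$ does not.

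Choose $b>0$ so that the cylinder $Z=\Delta\times\{|y|\le b\}$ is interior to $P$, $\nabla f\ne0$ on $Z$, and $f<c_0$ on $\partial\Delta\times\{|y|\le b\}$. Choose $|y_0|<b/2$ with $c=f(x_0,y_0)>c_0$, and $\delta>0$ with $\delta|x|^2<b/2$ on $\Delta$. Now minimize

$$\phi(x,y)=|y|-\delta|x|^2\qquad\text{over }Z\cap\{f\ge c\}.$$

The minimum is less than $b/2$, while $\phi>b/2$ where $|y|=b$. So a minimizer $(x,y)$ is interior to $Z$, and $y\ne0$ because $c>c_0$. At this point the Lagrange conditions give $\nabla\phi=\lambda\nabla f$ with $\lambda>0$, and $\nabla^2\phi-\lambda\nabla^2f\ge0$ on the kernel of $\nabla f$. The vectors

$$\bigl(\xi,\ 2\delta\langle x,\xi\rangle\,y/|y|\bigr),\qquad \xi\in R^k,$$

form a $k$-dimensional subspace of that kernel, and on them $\nabla^2\phi$ equals $-2\delta|\xi|^2$. Hence $\nabla^2f$ is negative definite on this subspace, a contradiction. □

**Remark 1.** If the second derivative is never negative definite on any $m$-dimensional subspace, then $m_+(f)\le m$ even when $f$ has critical points. To see this, maximize $f+\delta|x|^2$ over $\Delta$ for small $\delta$.

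Now let $X$ be a measurable space whose points are measurable. Let $\mathscr M$ be the space of finite signed measures of total mass zero, and let $U$ be a nonempty convex open set of probability measures. The topology is that of total variation unless another is named.

Call $T:U\to R$ *smooth* if there are bounded measurable kernels $T_1(x;F)$ and $T_2(x,y;F)$, continuous in $F$ for the supremum norm, such that along every segment $F_s=F+sh$ in $U$,

$$\frac d{ds}T(F_s)=\int T_1(x;F_s)\,dh(x),\qquad \frac d{ds}T_1(x;F_s)=\int T_2(x,y;F_s)\,dh(y).$$

For $h,k\in\mathscr M$ put

$$D_Fh=\int T_1(x;F)\,dh(x),\qquad Q_F(h,k)=\iint T_2(x,y;F)\,dh(x)\,dk(y).$$

Then $T$ is twice continuously differentiable on polytopes, $Q_F$ is symmetric, and the chain rule holds along continuously differentiable paths. Call $T$ *regular* if $D_F\ne0$ for every $F$, that is, if the influence function never vanishes identically.

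Let $H_F=\ker D_F$. Let $i(F)$ be the supremum of the dimensions of the subspaces of $H_F$ on which $Q_F$ is negative definite. Let $r(F)$ be the rank of $Q_F$ on $H_F$.

**Lemma 3.** *Let $T$ be smooth and regular, and let $Q_F$ be nonsingular on an $r$-dimensional subspace of $H_F$. Then the same holds, with the same signature, at all distributions near $F$. Moreover, arbitrarily near $F$ there is an $F_0$ and there are finitely supported $h_0,\dots,h_r\in\mathscr M$, carried by points of positive $F_0$-mass, such that*

$$D_{F_0}h_0=1,\qquad D_{F_0}h_i=0\quad(i\ge1),\qquad \bigl(Q_{F_0}(h_i,h_j)\bigr)_{i,j\ge1}\text{ is nonsingular}, \tag{2.3}$$

*again with that signature.*

**Proof.** Take a basis $k_1,\dots,k_r$ of the subspace and $k_0$ with $D_Fk_0=1$. At $G$ near $F$ use

$$h_0=k_0/D_Gk_0,\qquad h_i=k_i-(D_Gk_i)h_0.$$

Continuity gives the first assertion.

Each $k_i$ is a multiple of a difference of two probability measures. Replace these by the empirical measures of large independent samples. As the kernels are bounded, the numbers $D_Fk_i$ and $Q_F(k_i,k_j)$ converge in probability to their original values. So we may use finitely supported $k_i$, with arbitrarily small changes in these numbers. Let $F_0$ be a mixture of $F$ with a small amount of the uniform distribution on their supports, and apply the displayed formulas with $G=F_0$. □

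Note that $F+\sum a_ih_i\in U$ for all $F$ near $F_0$ and all small $a$.

**Theorem 1.** *Let $T$ be smooth and regular on $U$, and let $m\ge1$. The following are equivalent:*

(i) $m_+(T)\le m$;

(ii) $i(F)\le m-1$ *for every* $F\in U$;

(iii) *each point of some dense open subset of $U$ has a convex open neighborhood on which $T$ has the form (2.2), with at most $m-1$ parameters and a continuous minimizer.*

*In particular, $m_+(T)=1+\sup_F i(F)$.*

**Proof.** If $i(F)\ge m$, Lemma 3 gives an $m$-dimensional flat on which $T$ has a strict local maximum at $F_0$. The vertices of a small simplex around $F_0$ in this flat violate (2.1). So (i) implies (ii). The converse is Lemma 2.

Assume (iii). By Lemma 1 and the implication just proved, $i(F)\le m-1$ on a dense set. The set where $i(F)\ge m$ is open by Lemma 3, so it is empty. Thus (iii) implies (ii).

Assume (ii), and let $O\subset U$ be nonempty and open. Let $r\le m-1$ be the maximum of $i(F)$ on $O$. Choose $F_0\in O$ and $h_0,\dots,h_r$ as in (2.3), with a negative definite matrix. For small $\eta\in R^r$ put $g_i=h_i-\eta_ih_0$.

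For $F$ in a small convex open neighborhood $W$ of $F_0$, the function $a\mapsto T(F+\sum a_ig_i)$ is strictly concave on a fixed small ball. By the implicit function theorem it has a critical point $a(F,\eta)$ inside the ball. Put

$$G=F+\sum a_i(F,\eta)g_i\in O,\qquad C_\eta(F)=T(G).$$

Then $C_\eta(F)\ge T(F)$, with equality precisely when $D_Fg_i=0$ for all $i$. This happens when $\eta_i=D_Fh_i/D_Fh_0$, which is continuous in $F$ and small on $W$. It remains to show that $C_\eta$ is quasi-convex on $W$.

Let $F$ move with velocity $h$, so that $G$ moves with velocity $\tilde h=h+\sum\dot a_ig_i$. Differentiating $D_Gg_i=0$ gives $Q_G(g_i,\tilde h)=0$. Therefore the first two derivatives of $C_\eta$ in direction $h$ are

$$D_Gh=D_G\tilde h\qquad\text{and}\qquad Q_G(h,\tilde h)=Q_G(\tilde h,\tilde h).$$

The first derivative is not the zero functional. Suppose it vanishes at $h$ while the second is negative. Then $g_1,\dots,g_r,\tilde h$ span a negative definite subspace of $H_G$ of dimension $r+1$, contrary to the choice of $r$. So Lemma 2 applies with $m=1$. Since $O$ was arbitrary, (iii) follows. □

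Say that $T$ is an *M-functional with $q$ equations* on a set $W$ if there are a set $\Theta\subset R^q$ and bounded measurable functions $\psi(\cdot\,;t):X\to R^q$, $t\in\Theta$, with the following property. For every $F\in W$ the system

$$\int\psi(x;t)\,dF(x)=0 \tag{2.4}$$

has exactly one root in $\Theta$, and the first coordinate of this root is $T(F)$. Let $q(T)$ be the least $q$, possibly infinite, such that $T$ is an M-functional with at most $q$ equations near each point of a dense open subset of $U$.

**Theorem 2.** *Let $T$ be smooth and regular on $U$.*

(a) *We have*

$$\max\{m_+(T),m_-(T)\}\ \le\ q(T)\ \le\ m_+(T)+m_-(T)-1. \tag{2.5}$$

*When the right side is finite, one may take $\Theta$ open, $t=(t_0,\dots,t_r)$ with $r+1\le m_++m_--1$, and*

$$\psi=(\rho,\ \partial\rho/\partial t_1,\ \dots,\ \partial\rho/\partial t_r)$$

*for a single real function $\rho(x;t)$ which is continuously differentiable in $t$.*

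(b) *Suppose further that $m_+$ and $m_-$ are finite, $X$ is compact metric, $U$ is weakly open, and $T,T_1,T_2$ are jointly continuous for the weak topology. Let $F_0$ have full support and maximize $r(F)$ over some weak neighborhood. Such distributions are weakly dense in $U$. Then the representation holds, with continuous $\psi$, on a weak neighborhood of $F_0$.*

**Proof.** For the first inequality, suppose $i(F)\ge j$ somewhere. By Lemma 3 we can choose $F_0,h_0,\dots,h_j$ as in (2.3), with a negative definite matrix, inside an open set where (2.4) holds with $q\le q(T)$ equations. Let $t$ be the root for $F_0$. If $j+1>q$, some nonzero $h$ in the span of $h_0,\dots,h_j$ satisfies $\int\psi(x;t)\,dh=0$. Then $T(F_0+sh)$ is constant for small $s$. Hence $D_{F_0}h=0$, so $h$ is in the span of $h_1,\dots,h_j$, and also $Q_{F_0}(h,h)=0$. This is impossible. By Theorem 1, $m_+\le q(T)$, and the same argument applies to $m_-$.

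Now let $m_+$ and $m_-$ be finite. Theorem 1, applied to $\pm T$, gives $r(F)\le m_++m_--2$ everywhere. For (a), take any nonempty open set, let $r$ be the maximum of $r(F)$ on it, and choose $F_0$ in it and $h_0,\dots,h_r$ as in (2.3). Then $h_i=\varphi_iF_0$ for bounded functions $\varphi_i$ of mean zero.

For (b), the first assertion of Lemma 3 holds for weak neighborhoods, which gives the density statement. Put $r=r(F_0)$. In the proof of Lemma 3, replace each point mass by a probability measure concentrated near it and having a continuous density with respect to $F_0$. This gives (2.3) at $F_0$ itself, with continuous $\varphi_i$. The rest of the proof is the same for both topologies.

For $F$ near $F_0$ define

$$N_F=\frac{D_F}{D_Fh_0},\qquad I(x;F)=N_F(\delta_x-F),\qquad \theta(F)=\bigl(T(F),N_Fh_1,\dots,N_Fh_r\bigr).$$

Thus $I$ is a normalized influence function, and $\int I(x;F)\,dF=0$. We shall show that $I$ depends on $F$ only through $\theta(F)$.

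Consider a path through $F$ with velocity $v\in H_F$. Along it,

$$\dot N(k)=\frac{Q_F\bigl(k-(N_Fk)h_0,\ v\bigr)}{D_Fh_0},\qquad \dot I(x)=\dot N(\delta_x-F). \tag{2.6}$$

In particular,

$$\int\dot I(x)\,dF(x)=0. \tag{2.7}$$

If also $\dot\theta=0$, then $v$ is $Q_F$-orthogonal to the measures $h_i-(N_Fh_i)h_0$, $1\le i\le r$. These span a nonsingular $r$-dimensional subspace of $H_F$. Since $r(F)\le r$, it follows that $v$ is orthogonal to all of $H_F$, and (2.6) gives $\dot I=0$. So $I$ is constant along any path near $F_0$ on which $\theta$ is constant.

To construct such paths, put, for small $a\in R^{r+1}$,

$$F^a=\Bigl\{1+\sum_{i=0}^ra_i\Bigl(\varphi_i-\int\varphi_i\,dF\Bigr)\Bigr\}F.$$

This is a probability measure. The Jacobian of $a\mapsto\theta(F^a)$ is continuous in $(F,a)$. At $(F_0,0)$ its first row is $(1,0,\dots,0)$ and its lower right block is the matrix in (2.3), so it is nonsingular. Hence, for $F$ in a convex neighborhood of $F_0$ and $t$ near $\theta(F_0)$, the equation $\theta(F^a)=t$ has a unique small solution $a(F,t)$. This solution is continuous, and is continuously differentiable in $t$ and along segments in $F$. Define

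$$R(F,t)=F^{a(F,t)},\qquad \rho(x;t)=I\bigl(x;R(F_0,t)\bigr).$$

As $F$ moves along a segment from $F_0$, the path $R(F,t)$ stays in the set $\{\theta=t\}$. Therefore

$$I\bigl(x;R(F,t)\bigr)=\rho(x;t)\qquad\text{for all such }F\text{ and }t.$$

It follows that $\int\rho(x;t)\,dR(F,t)=0$. If we now fix $F$ and vary $t_j$ for some $j\ge1$, then $T$ stays constant along the path $R(F,t)$, so (2.7) applies. With $\psi$ as in the statement, we obtain

$$\int\psi(x;t)\,dR(F,t)=0. \tag{2.8}$$

Finally, the map $a\mapsto\int\psi(x;t)\,dF^a$ is affine, and its matrix is continuous in $(F,t)$. At $F=F_0$ the entries are the integrals of the components of $\psi$ against the $h_i$. By the definition of $\theta$,

$$\int\rho(x;t)\,dh_0=1,\qquad \int\rho(x;t)\,dh_i=t_i\quad(i\ge1).$$

So this matrix is triangular with unit diagonal. Choose neighborhoods $\Theta$ of $\theta(F_0)$ and $W$ of $F_0$ such that it is nonsingular on $W\times\Theta$ and $\theta(W)\subset\Theta$. By (2.8), the only zero of the affine map is $a(F,t)$. Hence (2.4) holds if and only if $a(F,t)=0$, that is, if and only if $t=\theta(F)$. □

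**Remark 2.** Under (b), let $F_n$ be the empirical distribution of a sample from $F_0$. Almost surely, for all large $n$, the estimator $T(F_n)$ is *exactly* the first coordinate of the unique root in $\Theta$ of $\sum\psi(X_i;t)=0$. We do not assert that one system of equations serves on all of $U$, and we do not know whether smoothness can be dropped.

For polynomial functionals the conclusion is global, and it returns us to the hypothesis of [2]. The exact risk of any estimator based on $n$ observations, under a bounded loss about a fixed target, is such a functional.

**Corollary.** *Let $T(F)=\int k\,dF^n$ with $k$ bounded and measurable. If $m_+(T)$ and $m_-(T)$ are finite on some nonempty convex open set, then on the set of all distributions $T$ is a function of finitely many integrals $\int f_j\,dF$.*

**Proof.** We may suppose that $k$ is symmetric, $n\ge2$, and $T$ is not constant. Being polynomial along segments, $T$ is then regular on a smaller convex open set $U$. For a finite signed measure $\mu$, let $\Gamma(\mu)$ be the bounded function $\int k(\cdot,x_2,\dots,x_n)\,d\mu^{n-1}$.

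At $F\in U$, the derivative of $\Gamma$, viewed as a bilinear form, agrees with $Q_F/n$ on $H_F$, which has codimension two. By Theorem 1 its rank is at most $m_++m_-+2$. The minors of this form are homogeneous polynomials in $\mu$, so the same bound holds at every $\mu$.

Choose $\mu_0$ where the rank is greatest, and a subspace $L$ of that dimension on which the derivative is injective. The span $S$ of $\Gamma(\mu_0+L)$ is finite dimensional. Given $\mu$, apply the constant rank theorem on the span of $\mu_0$, $L$ and $\mu$. It shows that $\Gamma$ maps a neighborhood of $\mu_0$ in this span into $S$. As $\Gamma$ is polynomial, $\Gamma(\mu)\in S$. So if $F-G$ annihilates $S$, the derivative of $T$ vanishes along the segment from $F$ to $G$. □

**Example 1.** (L-estimators). On $X=[0,1]$ let $T(F)=\int_0^1g(1-F(s))\,ds$, where $g\in C^2[0,1]$ and $g'>0$. This functional is smooth and regular, and

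$$Q_F(h,h)=\int_0^1g''(1-F(s))\,h\bigl((s,1]\bigr)^2\,ds.$$

If $g$ is convex, then $m_+=1$. Otherwise $i(F)=\infty$ at the uniform distribution, so $m_+=\infty$. Hence $q(T)=\infty$ unless $g$ is affine.

**Example 2.** (The upper bound in (2.5) is attained). On $[0,1]$ put $\mu_i=\int x^{i+1}dF$ and

$$T=\mu_0+\sum_{i=1}^{k+l}\sigma_ie^{\mu_i},$$

where $k$ of the signs $\sigma_i$ are $+1$ and $l$ are $-1$. Theorem 1 gives $m_+=l+1$ and $m_-=k+1$.

Every nonempty open set contains an $F$ which has at least $k+l+2$ atoms and for which no nonempty subsum of $\sum\sigma_ie^{\mu_i}$ vanishes. If $k+l$ equations sufficed near $F$, some nonzero $h\in\mathscr M$ on $k+l+2$ of these atoms would preserve them. Then $T(F+sh)$ would be constant for small $s$, although $h$ changes at least one $\mu_i$. The linear independence of exponential functions excludes this. Thus $q(T)=k+l+1$.

**3. An application: The covariance matrix of a multivariate M-estimator.** Let $\psi:R^p\to R^p$ be odd and continuously differentiable, with $\psi$ and its Jacobian $\psi'$ bounded. Let the errors have a distribution $F$ which is symmetric about $0$. Under the usual regularity conditions, a consistent root of $\sum\psi(X_i-\theta)=0$ has asymptotic covariance matrix

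$$V(F)=A^{-1}BA^{-\top},\qquad A=\int\psi'\,dF,\qquad B=\int\psi\psi^\top dF. \tag{3.1}$$

As in [2], we take this formula as the object of study.

In the *gradient case*, where $\psi=\nabla\rho$, let $\mathscr A$ be the space of symmetric $p\times p$ matrices and put $d(s)=ps-s(s-1)/2$. In the *general case*, let $\mathscr A$ consist of all $p\times p$ matrices and put $d(s)=ps$.

Call $\psi$ *nondegenerate* if the following functions are linearly independent: the constant $1$, the products $\psi_i\psi_j$ with $i\le j$, and the derivatives $\partial_j\psi_i$, where in the gradient case we take only $i\le j$. For instance, the biweight $\psi(x)=x(1-|x|^2)_+^2$ is nondegenerate in every dimension. In a linear relation, the constant vanishes because $\psi$ has compact support, and the products vanish by comparison of degrees. The remaining terms are removed by expanding at $x=0$.

**Theorem 3.** *Let $\mathscr F$ be a nonempty convex class of symmetric distributions on which $B$ is positive definite and $A$ is nonsingular. In the gradient case let $A$ be positive definite. Let $C$ be a $p\times s$ matrix of rank $s$. Then, on $\mathscr F$,*

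$$m_+(\operatorname{tr}C^\top VC)\le d(s)+1,\qquad m_+(\lambda_{\max}V)\le p+1,\qquad m_+(\det V)\le d(p)+1. \tag{3.2}$$

*If $\psi$ is nondegenerate and $\mathscr F$ is open among symmetric distributions, all three are equalities.*

**Proof.** Let $F$ be a mixture of finitely many points of $E$, and put $Y=A(F)^{-\top}C$. The map $\alpha\mapsto\alpha^\top Y$ on $\mathscr A$ has rank $d(s)$. So the condition $A(G)^\top Y=C$ imposes at most $d(s)$ linear constraints on the weights of a mixture $G$ of the same points. Under these constraints the criterion equals $\operatorname{tr}Y^\top B(G)Y$, which is linear in the weights. It is maximized at a vertex, and a vertex has at most $d(s)+1$ positive weights. This proves the first bound. The second follows by taking for $C$ a leading eigenvector of $V(F)$.

The second derivative of $\log\det V$ in a direction $(\alpha,\beta)$ of the pair $(A,B)$ is

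$$2\operatorname{tr}\{(A^{-1}\alpha)^2\}-\operatorname{tr}\{(B^{-1}\beta)^2\}.$$

The second term contributes $p(p+1)/2$ negative squares. The first contributes none in the gradient case and $p(p-1)/2$ in general. Remark 1 gives the third bound.

Now assume nondegeneracy and openness. The symmetric measures of total mass zero on a suitable finite set produce all increments $(\alpha,\beta)$ with $\alpha\in\mathscr A$ and $\beta$ symmetric. Choose $F\in\mathscr F$ giving positive mass to each point of this set. Every small increment is then realized within $\mathscr F$ by a perturbation depending linearly on it. In particular, we may assume that the largest eigenvalue of $V=V(F)$ is simple.

For small $\alpha\in\mathscr A$, put $N=\alpha A^{-1}$ and consider

$$A_\alpha=A+\alpha=(I+N)A,\qquad B_\alpha=B+NB+BN^\top.$$

This family is affine in $\alpha$. Since $B_\alpha=(I+N)B(I+N)^\top-NBN^\top$, its covariance matrix is

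$$V_\alpha=V-A_\alpha^{-1}\alpha V\alpha^\top A_\alpha^{-\top}. \tag{3.3}$$

Thus $\det V_\alpha$ has a strict maximum at $\alpha=0$ on a space of dimension $d(p)$.

Next, $\operatorname{tr}C^\top V_\alpha C<\operatorname{tr}C^\top VC$ unless $\alpha^\top A_\alpha^{-\top}C=0$. In that event $A_\alpha^{-\top}C=A^{-\top}C=Y$, so $\alpha^\top Y=0$. Hence the maximum is strict on a complement of the kernel of $\alpha\mapsto\alpha^\top Y$, which has dimension $d(s)$.

Finally, let $c$ be the leading eigenvector of $V$. By (3.3), $\lambda_{\max}V_\alpha=\lambda_{\max}V$ only if $c^\top V_\alpha c=c^\top Vc$. The preceding case with $s=1$ therefore gives a strict maximum in dimension $p$. In each of the three cases, a small simplex about $\alpha=0$ proves equality in (3.2). □

**Remark 3.** In the gradient case, counting moments as in [2] gives $p(p+1)$ extreme points. The variance of a linear combination needs at most $p+1$. The device of fixing $Y$, and the number $ps-s(s-1)/2$, are familiar from support bounds for optimal designs [12].

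**Remark 4.** The variance under dependence in [2], formula (3.6), is affine in $F$ once $\eta=\int\psi'dF$ is fixed. Let $C_\eta$ equal this variance on the corresponding slice and $+\infty$ elsewhere. Lemma 1 shows that two extreme points suffice, in place of the three given there.

**4. Counting point masses in the gross errors model.** Fix a symmetric model $F_0$ and $0<\varepsilon<1$. Let $\mathscr F_\varepsilon$ consist of the distributions $(1-\varepsilon)F_0+\varepsilon G$ with $G$ symmetric. The mean of a bounded random vector lies in the convex hull of its range. So every value of $(A,B)$ on $\mathscr F_\varepsilon$ is produced by finitely many pairs of point masses, and (3.2) bounds the number of pairs required.

The equalities in Theorem 3 refer to all convex classes, and a particular class may need fewer points. The next result shows that $p+1$ cannot be lowered even in the normal gross errors model, and even if a large loss is tolerated.

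**Theorem 4.** *Let $F_0$ be the standard normal distribution on $R^p$, and let $0<\varepsilon<1$ and $K>0$. There is an even $C^\infty$ function $\rho$, with bounded first and second derivatives, for which $\psi=\nabla\rho$ has the following properties. The matrix $A$ is positive definite throughout $\mathscr F_\varepsilon$. Some contamination by $p+1$ pairs makes $V_{11}$ exceed $K$ times its supremum over all contaminations by at most $p$ pairs.*

**Proof.** Choose an even smooth $\rho_1$ on $R$, constant outside a compact set, with

$$(1-\varepsilon)\int\rho_1''\,d\Phi=1,\qquad \varepsilon\rho_1''\ge-\tfrac12.$$

It suffices to let $\rho_1'$ descend slowly enough to zero. Put $\rho_0(x)=\sum\rho_1(x_i)$.

Let $\mathscr K_*$ be the compact set of values of $(A,B)$ produced, for $\rho_0$, by contamination with a single pair. On $\mathscr K_*$ the matrix $A$ is diagonal, $A\ge I/2$, and $B\le bI$ for a constant $b$. A pair whose coordinates are all large produces a fixed value $(I,B_0)$.

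For $0<\tau<1/(p+1)$ define

$$\Delta_0=\bigl(-(1-\tau)I,\ 0\bigr),\qquad \Delta_p=\bigl(0,\ \tau^{-2}e_pe_p^\top\bigr),$$

$$\Delta_j=\bigl(\tfrac14(e_je_{j+1}^\top+e_{j+1}e_j^\top),\ 0\bigr),\qquad 1\le j<p.$$

Let $\mathscr K$ be the union of $\mathscr K_*$ and the $p+1$ segments $(I,B_0)+[0,1]\Delta_j$. We first prove the assertion for mixtures of points of $\mathscr K$. On its convex hull $A\ge\tau I$, and $V_{11}=u^\top Bu$ with $u=A^{-1}e_1$.

A mixture of at most $p$ points does not use all the segments. There are three cases.

(i) If segment $0$ is omitted, then $A\ge I/2$, so $V_{11}\le4(b+\tau^{-2})$.

(ii) If segment $p$ is omitted, then $B\le bI$, so $V_{11}\le b\tau^{-2}$.

(iii) If segment $j$ is omitted, $1\le j<p$, then $A$ is block diagonal. Hence $u_p=0$, and again $V_{11}\le b\tau^{-2}$.

In all cases,

$$V_{11}\le4(b+1)\tau^{-2}. \tag{4.1}$$

Now give weight $1-p\tau$ to the far end of segment $0$, and weight $\tau$ to each of the other far ends. With $J$ the adjacency matrix of a path on $p$ vertices,

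$$A=\tau\{(p+1-p\tau)I+J/4\},\qquad B=B_0+\tau^{-1}e_pe_p^\top.$$

The matrix in braces has determinant at most $(p+2)^p$, and its corner cofactor is $\pm4^{1-p}$. Therefore

$$V_{11}\ge\tau^{-1}u_p^2\ge4^{2-2p}(p+2)^{-2p}\,\tau^{-3}. \tag{4.2}$$

Fix $\tau$ so that (4.2) exceeds $2K$ times (4.1).

It remains to realize $\mathscr K$ approximately. For every $\gamma>0$ there is a smooth $\chi:R^p\to[0,1]$ of compact support, equal to $1$ near the origin, with

$$|x|\,|\nabla\chi|+|x|^2|\nabla^2\chi|\le\gamma.$$

One may take a fixed cutoff function of a small multiple of $\log|x|$.

For a symmetric matrix $S$, the function $\frac12x^\top Sx\,\chi(x/\lambda)$ has Hessian $\chi(x/\lambda)S+O(\gamma)$, and its gradient tends uniformly to zero as $\lambda\to0$. For a vector $v$, the function $v^\top x\,\chi(x/\lambda)$ has gradient $\chi(x/\lambda)v+O(\gamma)$, and its Hessian tends uniformly to zero as $\lambda\to\infty$. Take $p$ functions of the first kind, with $\varepsilon S$ equal to the first component of $\Delta_j$ for $0\le j<p$. Take one of the second kind, with $v=e_p/(\tau\sqrt\varepsilon)$.

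Translate these functions to disjoint positions far out in the positive orthant, where $\rho_0$ is constant. Add them and their mirror images to $\rho_0$, and call the result $\rho$. Their contribution to the normal integrals tends to zero as they recede. So we can make every single pair produce a value arbitrarily near $\mathscr K$, and make the $p+1$ centers produce values arbitrarily near the far ends of the segments. Since $V_{11}$ is uniformly continuous near the convex hull of $\mathscr K$, the theorem follows. □

Equivariance removes the dependence on the dimension, whatever the symmetric model may be.

**Theorem 5.** *Let $\psi$ be as in Section 3 and of the form $\psi(x)=w(|x|)x$. Suppose that $A$ is nonsingular on $\mathscr F_\varepsilon$. For every vector $c$ and every $F\in\mathscr F_\varepsilon$, some contamination by at most three pairs gives a value of $c^\top Vc$ at least as large as that at $F$.*

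**Proof.** We may assume that $c\ne0$ and that the contamination $G$ has finite support. Put $u=A(F)^{-1}c$, noting that $A$ is symmetric. Any contamination which preserves $\int\psi'(x)u\,dG$ has $c^\top Vc=u^\top Bu$, which is affine in $G$. For $p=1$ this is one constraint, and two pairs suffice. So let $p\ge2$.

If $R$ is orthogonal and $Ru=u$, then

$$\psi'(Rx)u=R\psi'(x)u,\qquad u^\top\psi(Rx)=u^\top\psi(x).$$

Let $v(x)$ be the component of $\psi'(x)u$ orthogonal to $u$. Write $\int v\,dG=z\zeta$, where $z\ge0$ and $\zeta$ is a unit vector orthogonal to $u$. Move each pair of $G$ by such a map $R$ so that $v$ becomes $|v|\zeta$, and call the result $G_+$. Define $G_-$ similarly, with $-|v|\zeta$.

Since $z\le\int|v|\,dG$, some mixture of $G_+$ and $G_-$ has the same values of $Au$ and $u^\top Bu$ as $G$. On its support, all the vectors $\psi'(x)u$ lie in the plane spanned by $u$ and $\zeta$. The condition $Au=c$ therefore imposes at most two linear constraints on its weights. Maximizing $u^\top Bu$ under these constraints leaves at most three pairs. □
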